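# Minimax rates for discounted planning in continuous-action nonlinear systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to logarithmic factors, the best accuracy that a planner can guarantee after $n$ simulated transitions of a Lipschitz nonlinear system with a scalar continuous action and discounted rewards. The rate is an explicit function of $n$, the state dimension, and the branching factor that Buşoniu, Páll, and Munos used to analyze their OPC algorithm. It is attained by an optimistic rollout method that chooses its own horizon. Under the same assumptions, it improves their bound for every branching factor above one, uniformly in the state dimension. We prove a matching lower bound for all randomized planners, and show that OPC itself cannot attain the rate. For the simplest problems, the error is exponentially small in $(n/\log n)^{1/3}$.**

## I. Introduction

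We study the maximization of an infinite discounted sum of rewards for a deterministic nonlinear system that is available through a simulator. In receding-horizon control this problem is solved anew at every state, and simulation is often the main expense. The basic question is how much accuracy $n$ simulator calls can buy.

Optimistic planning addresses this question by exploring the solutions with the largest upper bounds on their value [3], [8]. For continuous actions, Buşoniu, Páll, and Munos [4] introduced OPC, which repeatedly cuts boxes of action sequences into $M$ pieces. They measure difficulty by the branching factor $m\in[1,M]$ of the tree of near-optimal boxes. With discount factor $\gamma$, $M>1/\gamma$, and $m>1$, their Theorem 6 bounds the sub-optimality by

$$\tilde O\big(e^{-\sqrt{2\Lambda_0\log n}}\big),\qquad \Lambda_0=\frac{(\tau-1)\log^2(1/\gamma)}{\tau^2\log m},\qquad \tau=\Big\lceil\frac{\log M}{\log(1/\gamma)}\Big\rceil. \tag{1}$$

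Here $\tilde O$ hides powers of the logarithm of its argument.

We show that the minimax rate in the same setting is, up to such factors,

$$\Phi_p(n)=\max_{q\in\{1,\dots,p+1\}}e^{-\Lambda q/2}\,n^{-1/q},\qquad \Lambda=\frac{\log M}{\log m}\log\frac1\gamma+\log\frac1{\gamma L_f}, \tag{2}$$

where $p$ is the state dimension and $L_f$ is the Lipschitz constant of the dynamics. No hidden constant depends on $p$. Since $\Phi_p(n)\le e^{-\sqrt{2\Lambda\log n}}$ and $\Lambda>\tau^2\Lambda_0$, the bound (1) is raised to a power larger than $\tau\ge2$, however large the dimension. The second term of $\Lambda$ is provably out of reach for OPC. It comes from the following observation. The value is a sum of rewards, and each single reward needs fine resolution only in the actions that shortly precede it. The cost of planning is therefore governed by the most demanding single step.

Several later methods keep the box refinement of OPC. The journal version [5] assumes only a Lipschitz value and adds a variant that does not need the Lipschitz constant, and [10] treats hybrid inputs. For branching factors above one, their rates are again exponential in $\sqrt{\log n}$. To our knowledge, no matching lower bound has been published.

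Our algorithm is built from known parts. Its upper bounds, its greedy trajectories, and their one-step analysis are a discounted form of those of Yang, Ni, and Wang [12]; see also the Lipschitz cuts of [1], [13]. We add a rule that ends each trajectory adaptively. Counting trials by packing near-optimal sets is the zooming argument [6], [9], and hiding a small bump is the usual route to lower bounds for Lipschitz problems. Polynomial rates in fixed dimension are also familiar [7], [12]. The new ingredients are the covering estimate that produces $\Lambda$, and a family of hard problems that respects a prescribed bound on the branching factor.

Section II states the problem and Section III gives the algorithm. Section IV proves the upper and lower bounds, Section V works out two examples, and Section VI concludes.

## II. Problem statement

The system is $x_{k+1}=f(x_k,u_k)$, with states in $X\subseteq\mathbb R^p$, $p\ge1$, actions in $U$, and a fixed initial state $x_0$. We write $z=(x,u)$ and $\|z\|=\|x\|+|u|$, for a given norm on $\mathbb R^p$. An action sequence $\boldsymbol u\in U^\infty$ generates pairs $z_k(\boldsymbol u)$ and has value

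$$v(\boldsymbol u)=\sum_{k\ge0}\gamma^k\rho(z_k(\boldsymbol u)),\qquad \gamma\in(0,1).$$

Let $v^*=\sup v$. A sequence is *$\Delta$-optimal* if $v^*-v(\boldsymbol u)\le\Delta$. We keep the hypotheses of [4].

*Assumption 1:* There are constants $L_f,L_\rho>0$ such that:

(i) $\rho$ takes values in $[0,1]$;

(ii) $U=[0,1]$;

(iii) $\|f(z)-f(z')\|\le L_f\|z-z'\|$ and $|\rho(z)-\rho(z')|\le L_\rho\|z-z'\|$ for all $z,z'$;

(iv) $\gamma L_f<1$.

A planner evaluates $(f,\rho)$ at no more than $n$ adaptively chosen pairs, and then returns a sequence $\hat{\boldsymbol u}$. Throughout, $t_+=\max\{t,0\}$ and

$$a=\log\frac1\gamma,\qquad \beta=\gamma L_f,\qquad \bar v=\frac1{1-\gamma},\qquad L_v=\frac{\max\{1,L_\rho\}}{1-\beta}>1 .$$

We also use $\|\boldsymbol u-\boldsymbol u'\|_\gamma=\sum_j\gamma^j|u_j-u'_j|$. The optimal value from state $x$ is $V^*(x)$, and $Q^*(z)=\rho(z)+\gamma V^*(f(z))$, so that $V^*(x)=\sup_uQ^*(x,u)$.

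## III. Optimistic planning with rollouts

The algorithm relies on a step-by-step form of the Lipschitz property in [4, Lemma 2].

*Lemma 2:* Let $z_k,z'_k$ be generated by $\boldsymbol u,\boldsymbol u'$. For all $k$ and all $K\le\infty$,

$$\gamma^k\|z_k-z'_k\|\le\sum_{j=0}^k\beta^{k-j}\gamma^j|u_j-u'_j|, \tag{3}$$

$$\sum_{k<K}\gamma^k\|z_k-z'_k\|\le\frac1{1-\beta}\sum_{j<K}\gamma^j|u_j-u'_j|. \tag{4}$$

Moreover, $Q^*$ is $L_v$-Lipschitz.

*Proof:* Iterating $\|z_k-z'_k\|\le L_f\|z_{k-1}-z'_{k-1}\|+|u_k-u'_k|$ gives (3), and summing gives (4). If two trajectories start at $z,z'$ and then use the same actions, their distance at step $k$ is at most $L_f^k\|z-z'\|$. Their values thus differ by at most $L_\rho\|z-z'\|/(1-\beta)$. Take suprema over the common actions. ■

In particular, $v$ is $L_v$-Lipschitz on the compact space $(U^\infty,\|\cdot\|_\gamma)$, so an optimal sequence exists.

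Fix $L\ge L_v$. A *rollout* is a simulated trajectory that starts at $x_0$. Let $D_k$ be the set of pairs visited at step $k$ by the rollouts completed so far. Define, backwards in $k$,

$$B_k(z)=\min\Big\{\bar v,\ \min_{z'\in D_k}\big[\rho(z')+\gamma V_{k+1}(f(z'))+L\|z-z'\|\big]\Big\},\qquad V_k(x)=\max_{u\in U}B_k(x,u). \tag{5}$$

When $D_k$ is empty, as it is for all large $k$, this means $B_k\equiv\bar v$.

The next rollout acts greedily with respect to these functions, and receives rewards $r_k$. After $H$ steps, the part of the promised value that it has not collected is

$$G_H=V_0(x_0)-\sum_{k<H}\gamma^kr_k .$$

The rollout ends once $G_H$ exceeds twice the most that the remaining steps could supply. We call the method *optimistic planning with rollouts* (OPR).

**Algorithm 1** Optimistic planning with rollouts

1. **Input:** $x_0$, the simulator, the constant $L$, and the budget $n$. Set every $D_k=\emptyset$.
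2. Repeat the following, interrupting after the $n$th simulator call.
   - Compute (5) from the stored transitions.
   - For $k=0,1,\dots$, choose $u_k\in\arg\max_uB_k(x_k,u)$ and simulate $z_k=(x_k,u_k)$. Stop at the first length $H\ge1$ with $G_H>2\bar v\gamma^H$.
   - The rollout is now *completed*. Add $z_k$ to $D_k$ for each $k<H$.
3. **Output:** the actions of a longest rollout, completed or not, followed by zeros.

Computing (5) requires no simulation. As a function of $u$, $B_k(x,u)$ is a minimum of finitely many piecewise linear functions, so it can be maximized exactly at a breakpoint or an endpoint. The number of arithmetic operations and norm evaluations is polynomial in $n$.

In OPC, a sample informs only the bound of its own box. In (5), one transition informs every sequence that passes near it at that step, whatever the earlier and later actions are.

## IV. Analysis

We first give an a posteriori guarantee, and show that each completed rollout visits a pair far from the earlier ones (Proposition 3). After recalling the branching factor (Definition 4), we cover the pairs that near-optimal sequences can visit (Theorem 5). These two results give the a priori rate (Theorem 6). We then show that no planner does better (Lemma 7 and Theorem 8), and finish with the simplest problems (Theorem 9).

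### A. A posteriori guarantee

Let $H^*$ be the largest rollout length, and let $N_H$ be the number of completed rollouts of length $H$. Rollouts are identified with their zero-padded action sequences. Put $\Delta_H=2\bar v\gamma^{H-1}$. Counting calls gives

$$n\le H^*+\sum_{H\le H^*}HN_H. \tag{6}$$

*Proposition 3:* Every rollout of length $H$ is $\Delta_H$-optimal. In particular, $v^*-v(\hat{\boldsymbol u})\le\Delta_{H^*}$. Every completed rollout of length $H$ satisfies

$$\sum_{k<H}\gamma^ke_k>\frac{\gamma\Delta_H}{4L}, \tag{7}$$

where $e_k$ is the distance from $z_k$ to $D_k$ before the update, and $e_k=\infty$ if $D_k$ is empty.

*Proof:* Backward induction gives $B_k\ge Q^*$. Indeed, $Q^*\le\bar v$, and if $V_{k+1}\ge V^*$ then each bracket in (5) is at least $Q^*(z')+L\|z-z'\|\ge Q^*(z)$. Hence $V_0(x_0)\ge v^*$.

A rollout of length $H$ has $G_{H-1}\le\Delta_H$, because it did not stop earlier and $G_0\le\bar v$. Rewards are nonnegative, so its value is at least $V_0(x_0)-G_{H-1}\ge v^*-\Delta_H$.

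The functions $B_k$ and $V_k$ are $L$-Lipschitz. Therefore $\rho+\gamma V_{k+1}\circ f$ has Lipschitz constant $L_\rho+\beta L\le L$. Choosing the nearest $z'$ in (5) gives

$$V_k(x_k)=B_k(z_k)\le r_k+\gamma V_{k+1}(x_{k+1})+2Le_k .$$

Summing with weights $\gamma^k$ yields $G_H\le\bar v\gamma^H+2L\sum_{k<H}\gamma^ke_k$. Together with $G_H>2\bar v\gamma^H$, this is (7). ■

### B. Covering the near-optimal pairs

We recall the tree of [4], which OPR does not use but which defines the complexity measure. Fix an integer $M\ge2$. The root is $U^\infty$. A box with side lengths $d_j$ is cut into $M$ equal children along the dimension with the largest *weight* $\gamma^jd_j$, with ties going to the smallest $j$.

All boxes at depth $h$ have the same shape. Let $w=w_h$ be their largest weight, which is nonincreasing in $h$ and tends to zero. The dimensions already cut are $0,\dots,K-1$, where $K=K_h$. Whenever a dimension was cut, its weight was at least $w$. Hence

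$$w/M\le\gamma^jd_j\le w\quad(j<K),\qquad \gamma^K\le w\le\gamma^{K-1}. \tag{8}$$

The sample $\boldsymbol u^{\mathcal U}$ of a box $\mathcal U$ consists of the centers of its first $K$ intervals, followed by zeros. The b-value of the box is

$$b(\mathcal U)=\sum_{k<K}\gamma^k\rho(z_k(\boldsymbol u^{\mathcal U}))+L_v\sum_{j\ge0}\gamma^jd_j .$$

OPC always expands a leaf of largest b-value, and returns the sample of a leaf.

Take any $\boldsymbol u\in\mathcal U$. Bound its first $K$ rewards using (4) and $|u_j-u_j^{\mathcal U}|\le d_j/2$, and bound the later rewards by 1. With $c_0=\gamma\bar v(L_v-1)>0$, this gives the left inequality below, while the right one follows from (8) and $\rho\ge0$:

$$v(\boldsymbol u)+c_0\gamma^{K-1}+\frac{L_vKw}{2M}\ \le\ b(\mathcal U)\ \le\ v(\boldsymbol u^{\mathcal U})+L_v(K+\bar v)w. \tag{9}$$

Centering is needed only for the term $L_vKw/(2M)$. Theorems 5, 6, and 8 do not use that term, so they hold for any placement of the samples.

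*Definition 4:* Let $\mathcal T_h^*$ be the set of boxes at depth $h$ with $b(\mathcal U)\ge v^*$. For fixed $\gamma,L_f,L_\rho,M$, the class $\mathcal P_p(m,C)$ consists of the problems of state dimension $p$ that satisfy Assumption 1 and $|\mathcal T_h^*|\le Cm^h$ for all $h$.

The branching factor of [4] is the smallest $m$ for which such a $C$ exists. Every problem belongs to $\mathcal P_p(M,1)$. For $m\in(1,M]$ and $C\ge1$, set

$$\theta=\frac{\log m}{\log M},\qquad \alpha=\gamma^{1/\theta},\qquad \lambda=\alpha\beta=e^{-\Lambda}.$$

Unless stated otherwise, constants depend only on $\gamma,L_f,L_\rho,M,m,C$, and never on $p$ or $n$. We will use the integral comparison

$$\frac{t^2}{2\nu}\le\sum_{j\ge0}(t-\nu j)_+\le\frac{t^2}{2\nu}+t\qquad(t\ge0,\ \nu>0). \tag{10}$$

Let $S_0=U^\infty$, and for $s\ge1$ let $S_s$ be the set of $c_0\alpha^s$-optimal sequences.

*Theorem 5:* Consider a problem in $\mathcal P_p(m,C)$ and integers $k\ge0$, $q\ge1$, and $0\le s\le q$. The set $\{\gamma^kz_k(\boldsymbol u):\boldsymbol u\in S_s\}$ is covered by at most $A^q\lambda^{-q^2/2}$ sets of diameter at most $2q\alpha^s\beta^q/(1-\beta)$, where $A=2CM^2/(\gamma\sqrt\beta)$.

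*Proof:* Put $t=as/\theta$, so that $e^{-t}=\alpha^s$. Let $h$ be the first depth with $w_h\le\alpha^s$. Before this depth, only dimensions of weight above $\alpha^s$ are cut. Thus $K=\lceil t/a\rceil$, and dimension $j<K$ has been cut at most $1+(t-aj)/\log M$ times. By (10),

$$h\log M\le(t/a+1)\log M+\frac{t^2}{2a}+t .$$

Multiplying by $\theta$ gives $m^h\le M^{s+1}\gamma^{-s}\alpha^{-s^2/2}$. Since $\gamma^{K-1}\ge\alpha^s$, (9) shows that the boxes of $\mathcal T_h^*$ cover $S_s$. For $s=0$ the root does so.

Now refine each of these boxes near step $k$ only. For $0\le i\le\min\{k,q-1\}$, cut dimension $k-i$ into $\lceil\beta^{i-q}\rceil\le2\beta^{i-q}$ equal parts. This makes at most $2^q\beta^{-q(q+1)/2}$ pieces per box. By (3), two sequences in the same piece satisfy

$$\gamma^k\|z_k-z'_k\|\le\sum_{i<q}\beta^i\alpha^s\beta^{q-i}+\sum_{i\ge q}\beta^i\alpha^s\le\frac{2q}{1-\beta}\,\alpha^s\beta^q .$$

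The total number of pieces is at most $CM^{s+1}\gamma^{-s}\alpha^{-s^2/2}\,2^q\beta^{-q(q+1)/2}\le A^q\lambda^{-q^2/2}$. ■

For $s=q$, the branching factor is used only at the coarse accuracy $\alpha^q$. The further factor $\beta^q$ is obtained by refining just $q$ actions, wherever the step $k$ lies. These two stages account for the two terms of $\Lambda$.

### C. Convergence rate

*Theorem 6:* Let $m\in(1,M]$ and $C\ge1$. There are constants $c,n_0$ such that, for all $p$, all $n\ge n_0$, and every problem in $\mathcal P_p(m,C)$, OPR with any $L\in[L_v,\log n]$ satisfies

$$v^*-v(\hat{\boldsymbol u})\le\Delta_{H^*}\le c\,L\,\ell^{\,2+3/(p+1)}\,\Phi_p(n),\qquad \ell=\log\frac1{\Phi_p(n)} .$$

*Proof:* Write $\Phi=\Phi_p(n)$. The inequality $\Lambda q/2+(\log n)/q\ge\sqrt{2\Lambda\log n}$ gives $\ell\ge\sqrt{2\Lambda\log n}$. Hence $\ell\to\infty$ uniformly in $p$, and $L\le\ell^2/(2\Lambda)$. Below, $n$ is taken large, with a threshold independent of $p$ and $L$. Define

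$$c_1=\frac2a,\qquad c_2=\frac{24c_1}{\gamma(1-\beta)\Lambda\lambda},\qquad W=4A\max\{1,2c_1^3\}\,\ell^{3/(p+1)},\qquad \varepsilon=c_2L\ell^2W\Phi .$$

Suppose, for a contradiction, that $\Delta_{H^*}>\varepsilon$. Since $\varepsilon\ge\Phi$, we have $H^*\le c_1\ell$.

*Choice of scale.* Let $q$ be the largest integer at most $p+1$ with $\lambda^q\ge W\Phi$, and put $\psi=\lambda^q/(W\Phi)\ge1$. Then $1\le q\le\ell/\Lambda$. If $q\le p$, maximality gives $\psi<1/\lambda$ and $q\ge\ell/(2\Lambda)$. The definition of $\Phi$ gives

$$n\ge\lambda^{q^2/2}\Phi^{-q}=\lambda^{-q^2/2}(W\psi)^q. \tag{11}$$

Also $\alpha^q\ge\Phi^{\log\alpha/\log\lambda}$, where the exponent is a constant below 1. As $\varepsilon/\Phi$ is at most polynomial in $\ell$, it follows that $c_0\alpha^{q+1}\ge\varepsilon$.

*Rollouts of one length.* Fix $H\le H^*$. Let $s\in\{0,\dots,q\}$ be largest such that $s=0$ or $\Delta_H\le c_0\alpha^s$. All rollouts of length $H$ lie in $S_s$, and

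$$\alpha^s/\Delta_H\le\alpha^q/\varepsilon. \tag{12}$$

For $s=q$, this holds because $\Delta_H>\varepsilon$. For $s<q$, it holds because $\Delta_H>c_0\alpha^{s+1}\ge\varepsilon\alpha^{s-q}$.

By (7), each completed rollout of length $H$ can be labeled with a step $k<H$ at which $\gamma^ke_k>\eta:=\gamma\Delta_H/(4LH)$. Among rollouts with label $k$, the points $\gamma^kz_k$ are pairwise more than $\eta$ apart. Cover these points using Theorem 5. By (12), the diameter $D$ of each covering set satisfies

$$\frac D\eta\le\frac{8qLH}{\gamma(1-\beta)}\,\frac{\lambda^q}{\varepsilon}\le\frac{\lambda\psi}3 .$$

If $q\le p$, then $D<\eta$ and each set holds at most one point. If $q=p+1$, comparing volumes of balls in $\mathbb R^{p+1}$ shows that each set holds at most $(1+2D/\eta)^q\le(2\psi)^q$ points. In both cases,

$$N_H\le H(2A\psi)^q\lambda^{-q^2/2}.$$

*Total count.* From (6), (11), and the choice of $W$,

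$$n\le2c_1^3\ell^3(2A\psi)^q\lambda^{-q^2/2}\le2c_1^3\ell^3\Big(\frac{2A}W\Big)^qn\le2^{-q}\ell^{\,3-3q/(p+1)}\,n .$$

The last factor multiplying $n$ is below 1 if $q=p+1$. It is also below 1 if $q\le p$, since then $q\ge\ell/(2\Lambda)$ and $\ell$ is large. This contradiction proves $\Delta_{H^*}\le\varepsilon$. ■

The rate has two regimes, separated by $q^*=\sqrt{2\log n/\Lambda}$.

- If $p+1\le q^*$, then $\Phi_p(n)=\lambda^{(p+1)/2}n^{-1/(p+1)}$. Every fixed problem eventually enters this regime.
- If $p+1\ge q^*$, then taking $q=\lceil q^*\rceil$ shows that $\Phi_p(n)$ is within a factor $\sqrt\lambda$ of $e^{-\sqrt{2\Lambda\log n}}$.

With $L=L_v$, Theorem 6 gives in every dimension

$$v^*-v(\hat{\boldsymbol u})=O\big((\log n)^{7/4}e^{-\sqrt{2\Lambda\log n}}\big). \tag{13}$$

Since $(\tau-1)a<\log M$, we have $\tau^2\Lambda_0<\log(1/\alpha)<\Lambda$. For instance, $\gamma=0.85$, $L_f=1$, and $m=M=3$ give $\Lambda_0\approx0.003$ and $\Lambda\approx0.325$.

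OPR uses none of $M,m,C$. The choice $L=\log n$ also removes the need to know $L_v$, for large $n$, at the cost of one more logarithmic factor.

If $L_f$ is known, (13) can be obtained without measuring distances between states. Run OPR with $(L_fu_{k-1},\dots,L_f^ku_0)$, in the 1-norm, as the state at step $k$. By (3), Assumption 1(iii) still holds between pairs of the same step, and the proofs compare no others. The sets $\mathcal T_h^*$ are unchanged. The proof of Theorem 6 then applies with $p=\infty$, where the volume comparison is never needed.

### D. Lower bound

The hard problems have linear dynamics that store the recent actions. Let $X=\prod_{i=1}^p[0,L_f^i]$, with the 1-norm, and let

$$f(x,u)=L_f\,(u,x^{(1)},\dots,x^{(p-1)}),\qquad x_0=(L_f\zeta,0,\dots,0),$$

where $\zeta\in(0,1]$ is chosen below. Put

$$\sigma=\frac\alpha\gamma\in(0,1],\qquad \kappa=\min\Big\{\frac12,\frac{L_\rho}{2+1/L_f}\Big\},\qquad \kappa'=\frac{\kappa(1-\alpha)(1-\beta)}2 .$$

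For any 1-Lipschitz $\phi:X\times U\to[0,1]$, define

$$\rho_\phi(x,u)=\tfrac12-\kappa\,\big(u-\sigma x^{(1)}/L_f\big)_++\kappa'\phi(x,u). \tag{14}$$

These problems satisfy Assumption 1. With $u_{-1}=\zeta$, the penalty at step $j$ is $\kappa(u_j-\sigma u_{j-1})_+$. Call a sequence *free* if it never pays this penalty. A free prefix remains free when padded with zeros. Substituting $u_j=\zeta\sigma^{j+1}y_j$ with $1\ge y_0\ge\dots\ge y_{q-1}\ge0$ shows that the set $F_q$ of free prefixes of length $q$ has

$$\operatorname{vol}F_q=(\zeta\sigma)^q\sigma^{q(q-1)/2}/q!. \tag{15}$$

The role of the penalty is to keep the branching factor at most $m$, whatever $\phi$ is.

*Lemma 7:* For each $m\in(1,M]$ there are $\zeta\in(0,1]$ and $C_0$, independent of $p$ and $\phi$, such that all the problems (14) belong to $\mathcal P_p(m,C_0)$.

*Proof:* Given $\boldsymbol u$, define a free sequence by $\tilde u_{-1}=\zeta$ and $\tilde u_j=\min\{u_j,\sigma\tilde u_{j-1}\}$. Then

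$$0\le u_j-\tilde u_j\le(u_j-\sigma u_{j-1})_++\sigma(u_{j-1}-\tilde u_{j-1}).$$

Summing with weights $\gamma^j$ shows that $\boldsymbol u$ pays a total penalty of at least $\kappa(1-\alpha)\|\boldsymbol u-\tilde{\boldsymbol u}\|_\gamma$. By (4) and the choice of $\kappa'$, its advantage over $\tilde{\boldsymbol u}$ through $\phi$ is at most half of that amount. Since $\tilde u_j\le\zeta\sigma^j$,

$$v^*-v(\boldsymbol u)\ge\frac{\kappa(1-\alpha)}2\sum_j\gamma^j(u_j-\zeta\sigma^j)_+. \tag{16}$$

Take $h\ge1$ and a box of $\mathcal T_h^*$ with intervals $[i_jd_j,(i_j+1)d_j]$ for $j<K$. Let $I_j=\lceil\zeta\sigma^j/d_j\rceil$ and $o_j=(i_j-I_j)_+$. By (9), the sample of this box is $L_v(K+\bar v)w$-optimal. By (8), the $j$th term of the sum in (16) for this sample is at least $o_jw/M$. Hence $\sum_{j<K}o_j\le EK$, for an integer $E$ independent of $\zeta$.

There are at most $\binom{EK+K}{K}\le2^{(E+1)K}$ such vectors $(o_j)$. The box is determined by this vector and the numbers $\min\{i_j,I_j\}$. The $j$th of these numbers has at most

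$$I_j+1\le2+M\zeta\alpha^j/w\le2M\max\{1,\zeta\alpha^j/w\}$$

possible values. Write $t=\log(1/w)$ and $t_0=\log(1/\zeta)$. Using $K\le1+t/a$ and (10), we obtain

$$\log|\mathcal T_h^*|\le\frac\theta{2a}(t-t_0)_+^2+c_3(t+1),$$

with $c_3$ independent of $\zeta$. On the other hand, $h\log M=\sum_j\log(1/d_j)\ge\sum_j(t-aj)_+$, so $h\log m\ge\theta t^2/(2a)$.

Choose $t_0=2ac_3/\theta$. If $t\ge t_0$, then $t^2-(t-t_0)^2\ge t_0t$, and so $\log|\mathcal T_h^*|-h\log m\le c_3$. If $t<t_0$, this difference is at most $c_3(t_0+1)$. Thus $C_0=e^{c_3(t_0+1)}$ works. ■

*Theorem 8:* For each $m\in(1,M]$ there is $c>0$ with the following property. For all $p,n\ge1$ and every randomized planner that makes at most $n$ calls, at arbitrary pairs, some problem in $\mathcal P_p(m,C_0)$ has

$$\mathbb E\,[v^*-v(\hat{\boldsymbol u})]\ge c\,\Phi_p(n).$$

This holds even if the planner knows $f$.

*Proof:* Let $q$ attain the maximum in (2). Comparison with $q-1$ gives $n\ge\lambda^{-q(q-1)/2}$, which also holds when $q=1$. In particular, $n\gamma^{q-1}\ge1$. Set

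$$\omega=\frac{\zeta\sigma}4(\sigma L_f)^{(q-1)/2}(4\bar vn)^{-1/q}.$$

Since $\sigma L_f=\lambda/\gamma^2$, we have

$$\omega\le(\lambda/\gamma)^{q-1}\le1,\qquad \gamma^{q-1}\omega\ge\frac{\zeta\sigma}{16\bar v}\,\Phi_p(n). \tag{17}$$

Because $q\le p+1$, the pair $z_{q-1}(\boldsymbol u)$ has the $q$ coordinates $L_f^iu_{q-1-i}$, $0\le i<q$, and its other coordinates are fixed. The image of $F_q$ therefore has $q$-dimensional volume $L_f^{q(q-1)/2}\operatorname{vol}F_q$.

Choose in this image a maximal set $\xi_1,\dots,\xi_N$ with pairwise distances at least $2\omega$. The $q$-dimensional balls of radius $2\omega$ around these points cover the image, and each has volume $(4\omega)^q/q!$. By (15), $N\ge4\bar vn$.

Let $\phi_i(z)=(\omega-\|z-\xi_i\|)_+$. At any pair, at most one $\phi_i$ is nonzero. A free sequence reaches $\xi_i$ at step $q-1$, so the problem with reward $\rho_{\phi_i}$ has $v_i^*\ge\bar v/2+\kappa'\gamma^{q-1}\omega$.

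Fix the planner's random seed, and let $\hat{\boldsymbol u}$ be its output when $\phi=0$. At least $N-n$ of the $\phi_i$ vanish at all its queries. On each of those problems it returns the same $\hat{\boldsymbol u}$. Moreover, $\sum_i\sum_k\gamma^k\phi_i(z_k(\hat{\boldsymbol u}))\le\bar v\omega$. Its sub-optimalities on the $N$ problems thus sum to at least

$$\kappa'\omega\big[(N-n)\gamma^{q-1}-\bar v\big]\ge\kappa'\gamma^{q-1}\omega\,(N-n-\bar vn)\ge\kappa'\gamma^{q-1}\omega N/2 .$$

Average over the seed and over $i$, and apply (17) and Lemma 7. ■

For every $C\ge C_0$ and $n\ge n_0$, Theorems 6 and 8 determine the minimax error on $\mathcal P_p(m,C)$ within a factor $O(\ell^{2+3/(p+1)})$.

### E. The simplest problems

When $|\mathcal T_h^*|$ is bounded, which is the case $m=1$, [4] gives a rate exponential in $n^{1/4}$. With centered samples, this case cannot occur. To see this, take an optimal sequence and shift one coordinate $j<K$ by $\pm d_j$ into an adjacent interval. The loss is at most $L_vw$. By (9), the resulting box is in $\mathcal T_h^*$ once $K\ge2M$. Hence $|\mathcal T_h^*|\ge K_h\to\infty$.

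We use instead a condition that can be met (Section V-B): near-optimality dimension zero, in the sense of [11].

*Theorem 9:* Suppose that Assumption 1 holds and that, for every $\Delta>0$, the $\Delta$-optimal sequences are covered by $J$ balls of $\|\cdot\|_\gamma$-radius $R\Delta$. Then OPR with $L\ge L_v$ satisfies

$$v^*-v(\hat{\boldsymbol u})\le2\bar v\,\gamma^{\,c(n/\log n)^{1/3}-1}\qquad(n\ge2),$$

where $c>0$ depends only on $\gamma,\beta,L,J,R$.

*Proof:* Fix $H$. Each completed rollout $\boldsymbol u$ of length $H$ lies in one of $J$ balls of radius $R\Delta_H$. Let $\boldsymbol u^\circ$ be the center of that ball, and put

$$y_j=\gamma^j(u_j-u^\circ_j),\qquad Y_k=\frac{\Delta_H}H+\sum_{i=0}^k\beta^{i/2}|y_{k-i}| .$$

Then $\sum_{k<H}Y_k\le c_4\Delta_H$, where $c_4=1+R/(1-\sqrt\beta)$. By (7), some $k<H$ has $\gamma^ke_k>\chi Y_k$, where $\chi=\gamma/(4Lc_4)$.

Label the rollout by its ball, by this $k$, and by the integer power $Y$ of 2 with $Y/2<Y_k\le Y$. Since $\Delta_H/H\le Y_k\le c_4\Delta_H$, there are $O(H\log 2H)$ labels.

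By (3), two rollouts with the same label satisfy

$$\chi Y/2<\gamma^k\|z_k-z'_k\|\le\sum_{i=0}^k\beta^i|y_{k-i}-y'_{k-i}| .$$

Thus the vectors $(\beta^iy_{k-i}/Y)_{i=0}^k$, padded with zeros, are $\chi/2$-separated in the 1-norm. They lie in $\prod_{i\ge0}[-\beta^{i/2},\beta^{i/2}]$, which is compact in that norm and depends only on $\beta$. Each label is therefore used a bounded number of times, and $N_H=O(H\log2H)$.

Now (6) gives $n=O((H^*)^3\log2H^*)$. Since $H^*\le n$, we get $H^*\ge c(n/\log n)^{1/3}$, and Proposition 3 completes the proof. ■

## V. Examples

We treat a linear and a nonlinear example analytically.

### A. Shift register

The problems (14) show that no sharper analysis of OPC could yield (13).

*Proposition 10:* Let $m\in(1,M]$. For every $p$ and all large $n$, there is a problem in $\mathcal P_p(m,C_0)$ on which OPC with centered samples has sub-optimality at least

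$$\frac c{\log n}\,e^{-\sqrt{2\log(1/\alpha)\log n}},$$

where $c>0$ is a constant.

*Proof:* Run OPC on (14) with $\phi=0$, for which all free sequences are optimal. Set

$$q=\Big\lceil\sqrt{2\log n/\log(1/\alpha)}\Big\rceil,\qquad w^\circ=\frac{\zeta\sigma}q\alpha^{(q-1)/2}n^{-1/q}\ge\frac{\zeta\sigma}q\,e^{-\sqrt{2\log(1/\alpha)\log n}} .$$

Let $h$ be the first depth with $w_h<w^\circ$, so that $w_h\ge w^\circ/M$. In its first $q$ dimensions, a box at depth $h$ has volume at most $w_h^q\gamma^{-q(q-1)/2}$. By (15), more than $n$ of these boxes contain a free sequence.

OPC makes at most $n$ expansions. Hence, at every iteration, one of these boxes or one of their ancestors is a leaf. By (8) and (9), this leaf has b-value at least $v^*+c_0w^\circ/M$. Every expanded box therefore satisfies $L_v(K+\bar v)w\ge c_0w^\circ/M$. As $K\le1+\log(1/w)/a$, this forces $w\ge c'w^\circ/\log(1/w^\circ)$ for a constant $c'\in(0,1]$.

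All intervals created thus have length at least $d:=c'w^\circ/(M\log(1/w^\circ))$. Every action that OPC simulates or returns is either 0 or at least $d/2$.

Let $\omega=\zeta\sigma d/4$ and $\phi(x,u)=(\omega-|u-\omega|)_+$. This function vanishes at all those actions. OPC therefore behaves identically on $\rho_\phi$, and obtains value at most $\bar v/2$. The free sequence $(\omega,0,0,\dots)$ obtains $\bar v/2+\kappa'\omega$. Finally, both $q$ and $\log(1/w^\circ)$ are $O(\sqrt{\log n})$. ■

### B. Tracking a feedback law

Let $f$ be any $L_f$-Lipschitz dynamics, and let $\pi:X\to U$ be $L_\pi$-Lipschitz with $\beta(1+L_\pi)<1$. Take $\rho(x,u)=1-|u-\pi(x)|$. Following $\pi$ gives an optimal sequence $\boldsymbol u^*$, with pairs $z_k^*$ and value $\bar v$. Any sequence satisfies

$$\|z_k-z_k^*\|\le(1+L_\pi)L_f\|z_{k-1}-z_{k-1}^*\|+|u_k-\pi(x_k)|,$$

where the first term is absent for $k=0$. Summing with weights $\gamma^k$ gives

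$$\|\boldsymbol u-\boldsymbol u^*\|_\gamma\le\frac{v^*-v(\boldsymbol u)}{1-\beta(1+L_\pi)} .$$

Theorem 9 applies with $J=1$, in every state dimension.

## VI. Conclusions and future work

Under the assumptions of [4], the minimax error for branching factor $m>1$ is $\Phi_p(n)$ up to logarithmic factors, uniformly in the state dimension. Optimistic rollouts attain this rate without knowing $m$, and OPC does not attain it.

The exact logarithmic factors remain open, as does the best exponent in Theorem 9. Our upper bounds use the Lipschitz continuity of the dynamics and rewards, so they do not cover the weaker hypothesis of [5]. Vector actions, noisy rewards as in [2], and an experimental evaluation are natural next steps.

## References

[1] S. Ahmed, F. G. Cabral, and B. Freitas Paulo da Costa, "Stochastic Lipschitz dynamic programming," *Mathematical Programming*, vol. 191, 2022.

[2] P. L. Bartlett, V. Gabillon, J. Healey, and M. Valko, "Scale-free adaptive planning for deterministic dynamics & discounted rewards," in *International Conference on Machine Learning*, 2019.

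[3] S. Bubeck and R. Munos, "Open loop optimistic planning," in *Conference on Learning Theory*, 2010.

[4] L. Buşoniu, E. Páll, and R. Munos, "Discounted near-optimal control of general continuous-action nonlinear systems using optimistic planning," in *American Control Conference*, 2016.

[5] L. Buşoniu, E. Páll, and R. Munos, "Continuous-action planning for discounted infinite-horizon nonlinear optimal control with Lipschitz values," *Automatica*, vol. 92, 2018.

[6] T. Cao and A. Krishnamurthy, "Provably adaptive reinforcement learning in metric spaces," arXiv:2006.10875, 2020.

[7] C.-S. Chow and J. N. Tsitsiklis, "An optimal one-way multigrid algorithm for discrete-time stochastic control," *IEEE Transactions on Automatic Control*, vol. 36, 1991.

[8] J.-F. Hren and R. Munos, "Optimistic planning of deterministic systems," in *European Workshop on Reinforcement Learning*, 2008.

[9] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *ACM Symposium on Theory of Computing*, 2008.

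[10] I. Lal, C. Morărescu, J. Daafouz, and L. Buşoniu, "Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints," arXiv:2305.08760, 2023.

[11] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," in *Advances in Neural Information Processing Systems 24*, 2011.

[12] L. F. Yang, C. Ni, and M. Wang, "Learning to control in metric space with optimal regret," arXiv:1905.01576, 2019.

[13] S. Zhang and X. A. Sun, "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization," arXiv:1912.13278.
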